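\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbb A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\DS}{\mathcal D_{\mathrm{SDP}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\WK}{Wang and K{\i}l{\i}n\c{c}-Karzan}
\DeclareMathOperator{\Opt}{Opt}
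\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\affdim}{aff\,dim}

\title{On the approximate tightness of SDP relaxations of QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard semidefinite program (SDP) relaxation of a quadratically constrained quadratic program (QCQP) with $m$ constraints is known to give the convex hull of the epigraph when each quadratic form consists of $k\geq m$ identical diagonal blocks. We prove a quantitative convex hull theorem that requires no such symmetry. Every point of the relaxation is a convex combination of points whose infeasibility is controlled by the $m$th smallest eigenvalue of the nonconvex Lagrangian Hessians. The constant is the best possible for each tuple of Hessians, and zero error recovers the convex hull theorems of \WK. We then treat the range $k<m$. For normalized problems over the unit ball, we show that the worst-case error has order exactly $\min\{1,\sqrt{\ln(10m/k)/k}\}$. Thus a multiplicity logarithmic in the number of constraints suffices for any fixed accuracy.
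\end{abstract}

\section{Introduction}

This paper concerns the error of the standard (Shor) semidefinite program (SDP) relaxation of a \emph{quadratically constrained quadratic program} (QCQP),
\begin{equation}\label{eq:qcqp}
\Opt:=\inf_{x\in\R^N}\set{q_0(x):\ \begin{array}{ll}q_i(x)\leq 0,& 1\leq i\leq m_I\\ q_i(x)=0,& m_I<i\leq m\end{array}}.
\end{equation}
Here $m\geq1$ and $q_i(x)=x^\top A_ix+2b_i^\top x+c_i$ with $A_i$ symmetric. The epigraph $\cD$ consists of the pairs $(x,t)$ with $x$ feasible and $q_0(x)\leq 2t$. Its convex hull lies in the projected epigraph $\DS$ of the relaxation. If $\conv(\cD)=\DS$, then the optimal value $\Opt_{\mathrm{SDP}}$ of the relaxation equals $\Opt$, and this remains so when any linear function is added to the objective.

\WK~\cite{WK1} showed that this equality follows from symmetry. Their measure of symmetry is the \emph{quadratic eigenvalue multiplicity}, the largest $k$ such that every $A_i$ has the form $I_k\otimes\bA_i$. Results of this kind have two limitations. A generic perturbation of the data reduces $k$ to $1$, and in general $k$ has to be at least $m$. We address both by determining how far the relaxation can be from exact when the symmetry is absent or too small.

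\subsection{Related work}

\subsubsection{Convex hull results}

Write $A(\gamma)=A_0+\sum_{i\geq1}\gamma_iA_i$, define $b(\gamma)$ likewise, and let
\[
\Gamma=\set{\gamma\in\R^m:\ A(\gamma)\succeq0,\ \gamma_i\geq0\text{ for }i\leq m_I}.
\]
Suppose that $A(\gamma^*)\succ0$ for some $\gamma^*\in\Gamma$. A face $\cF$ of $\Gamma$ is \emph{semidefinite} if $A(\gamma)$ is singular throughout $\cF$, and $\cV(\cF)$ then denotes the common kernel of these matrices. The main theorem of \cite{WK1} gives $\conv(\cD)=\DS$ when $\Gamma$ is polyhedral and every semidefinite face satisfies
\begin{equation}\label{eq:WK}
\dim\cV(\cF)\geq\affdim\set{b(\gamma):\gamma\in\cF}+1 .
\end{equation}
The left-hand side is always at least $k$. For general $\Gamma$, the same paper obtains the conclusion from $k\geq m+2$. Its authors later lowered this threshold to $k\geq m$ \cite{WK2,WK3}, which matches Beck's threshold for the optimal value \cite{Beck} and cannot be lowered further \cite[Section 4.3]{WK1}. The papers \cite{WK2,WK3} also give a pointwise criterion for exactness, which is necessary under a facial exposedness assumption. These convex hull theorems give no bound when exactness fails. The same is true of the recent results of Kojima, Kim and Arima \cite{KKA} on the optimal value of separable problems.

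Another line of work describes convex hulls by aggregated constraints having at most one negative eigenvalue. Y{\i}ld{\i}ran \cite{Yil} treats two constraints, Dey, Mu\~noz and Serrano \cite{DMS} treat three under a definiteness condition, and Blekherman, Dey and Sun \cite{BDS} treat any number under hidden hyperplane convexity. Corollary~\ref{cor:agg} below needs no hidden convexity. In exchange, it allows $m-1$ negative eigenvalues and describes a set lying between $\cD$ and $\conv(\cD)$.

\subsubsection{Approximation results}

So, Ye and Zhang \cite{SYZ} use Gaussian sampling to find low-rank approximate solutions of SDPs with positive semidefinite data. Barvinok \cite{Bar} bounds the relative entropy distance from the convex hull of the image of a positive definite quadratic map to the image. For forms $I_k\otimes\bA_i$, Gaussian sampling and a union bound naturally lead to errors of order $\sqrt{\ln(m)/k}$. Our bound replaces $\ln m$ by the optimal $\ln(10m/k)$ and does not use the Kronecker structure. Finally, \cite[Section 6.3]{WK2} proves a perturbed form of exactness for a fixed number of random quadratic forms with adversarial linear terms. We obtain a convex hull statement for $m=o(N)$ random forms.

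\subsubsection{Origins of the techniques}

Counting negative eigenvalues of a Lagrangian Hessian is a classical device; see Yuan \cite{Yuan}, Arutyunov \cite{Aru}, and Agrachev and Lerario \cite{AL}. The localized penalty argument in Lemma~\ref{lem:framework} is of the kind used in \cite{Aru} to avoid constraint qualifications. Finding a rounding direction by a dimension count comes from \cite{WK1,WK3}. Section~\ref{sec:small} adapts the potential function proofs of Spencer's theorem \cite{Spe} due to Bansal, Laddha and Vempala \cite{BLV} and Pesenti and Vladu \cite{PV}.

\subsection{Overview and outline of the paper}

\begin{enumerate}[(a)]
\item Section~\ref{sec:framework} introduces a family of infeasibility measures $\viol_P$ and a second-order criterion for membership in a convex hull.
\item Section~\ref{sec:symmetry} defines the \emph{spectral defect} $\delta(P)$. It vanishes when $k\geq m$, and it is small for some natural problems with $k=1$.
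\item Section~\ref{sec:hull} contains the main result, Theorem~\ref{thm:main}. Under a definiteness assumption, each $(\hat x,\hat t)\in\DS$ is a convex combination of points satisfying
\[
\viol_P(x,t)\leq\delta(P)\,\norm{x-\hat x}^2 .
\]
Theorem~\ref{thm:free} is a refinement that contains the main theorem of \cite{WK1}. Theorem~\ref{thm:sharp} shows that, for \emph{each} tuple $(A_0,\dots,A_m)$, no smaller constant is valid for all linear and constant terms.
\item Section~\ref{sec:small} gives a bound that uses fewer than $m$ eigenvalues (Theorem~\ref{thm:small}). It determines the worst-case error for every pair $(k,m)$ up to an absolute constant (Theorem~\ref{thm:rate}).
\end{enumerate}

\subsection{Notation}

Vectors in $\R^{m+1}$ are indexed by $0,\dots,m$, with standard basis $e_0,\dots,e_m$. We write $z=(x,t)$, $\hat z=(\hat x,\hat t)$, and so on. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices. The eigenvalues of a symmetric $N\times N$ matrix are $\lambda_1\leq\dots\leq\lambda_N$, and $\lambda_j:=+\infty$ for $j>N$. The polar of a cone $K$ is $K^\circ=\set{y:\ip{\nu,y}\leq0\ \forall\nu\in K}$.

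\section{A general framework}\label{sec:framework}

\subsection{Measuring infeasibility with multipliers}

Define
\begin{align*}
f(z)&:=(q_0(x)-2t,\,q_1(x),\dots,q_m(x)), & \cA(Z)&:=(\ip{A_0,Z},\dots,\ip{A_m,Z}),\\
M&:=\set{\mu\in\R^{m+1}:\mu_0,\dots,\mu_{m_I}\geq0}, & A[\mu]&:=\textstyle\sum_{i=0}^m\mu_iA_i .
\end{align*}
Writing the matrix variable of the relaxation as $xx^\top+Z$, we have
\[
\cD=\set{z:f(z)\in M^\circ},\qquad \DS=\set{z:f(z)+\cA(Z)\in M^\circ\text{ for some }Z\succeq0}.
\]
Hence a point of the relaxation can violate only nonconvex aggregations:
\begin{equation}\label{eq:weak}
z\in\DS,\quad\mu\in M,\quad\ip{\mu,f(z)}>0\qquad\Longrightarrow\qquad A[\mu]\not\succeq0 .
\end{equation}

\begin{definition}
For a closed convex set $P$ with $0\in P\subseteq M$, let
\[
\viol_P(z):=\sup_{\mu\in P}\ip{\mu,f(z)}\in[0,\infty].
\]
We call $P$ a \emph{test set} if in addition $\R_+P=M$.
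\end{definition}

A test set has nonempty interior, and its function $\viol_P$ vanishes exactly on $\cD$.

\begin{example}\label{ex:P}
The set $P_1:=\set{\mu\in M:\sum_i|\mu_i|\leq1}$ measures the largest violation among the constraints defining $\cD$. The set $P_2:=\set{\mu\in M:\norm\mu\leq1}$ measures the Euclidean norm of the vector of violations. Recession directions of $P$ correspond to constraints that must hold exactly. For instance, $P_0:=\set{\mu\in M:\mu_0\leq1}$ gives $\max\{0,q_0(x)-2t\}$ if $x$ is feasible and $+\infty$ otherwise.
\end{example}

\subsection{A criterion for membership in a convex hull}

The decomposition in \cite{WK1} moves along line segments inside $\DS$. Without symmetry, such segments need not exist. The next lemma asks only for directions along which a penalty function does not increase to second order.

\begin{lemma}\label{lem:framework}
Let $\Phi:\R^{N+1}\to\R_+$ be continuous and let $\cX:=\set{z:\Phi(z)=0}$. Suppose that:
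\begin{enumerate}[(i)]
\item there are $\kappa>0$ and $\beta\in\R$ with $t+\beta\geq\kappa\norm x^2$ on $\cX$;
\item $\cT\subseteq\cX$ is closed and $\cT+(\{0\}\times\R_+)\subseteq\cT$;
\item each point of $\cX\setminus\cT$ has a neighborhood in $\R^{N+1}$ in which every $z$ admits a vector $w\neq0$ with $\Phi(z\pm\epsilon w)\leq\Phi(z)+o(\epsilon^2)$ as $\epsilon\to0$.
\end{enumerate}
Then $\cX\subseteq\conv(\cT)$.
\end{lemma}

\begin{proof}
We first check that $\conv(\cT)$ is closed. By Carath\'eodory's theorem, a point $z$ of its closure is a limit of convex combinations $\sum_{j=1}^{N+2}\theta^n_jz^n_j$ with $z_j^n\in\cT$. The numbers $\theta^n_j(t^n_j+\beta)$ are nonnegative with bounded sum. Pass to a subsequence along which $\theta_j^n\to\theta_j$ for all $j$. If $\theta_j>0$, then $z^n_j$ is bounded by (i), and we may assume $z_j^n\to z_j\in\cT$. If $\theta_j=0$, then (i) gives $\theta^n_jx^n_j\to0$ and $\liminf\theta^n_jt^n_j\geq0$. Thus $x=\sum_{\theta_j>0}\theta_jx_j$ and $t\geq\sum_{\theta_j>0}\theta_jt_j$, so $z\in\conv(\cT)$ by (ii).

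Now suppose $\hat z\in\cX\setminus\conv(\cT)$. There is an affine function $\ell$, nondecreasing in $t$, with $\ell\geq0$ on $\cT$ and $\ell(\hat z)<0$. (Take $\ell=-1$ if $\cT$ is empty.) For small $\theta>0$, the function
\[
g(z):=\ell(z)+\theta\left(t+\beta-\tfrac\kappa2\norm x^2\right)
\]
is nonnegative on $\cT$ and negative at $\hat z$. On $\cX$ the term in parentheses is at least $\frac14(t+\beta)+\frac\kappa4\norm x^2$. Hence $g$ attains its minimum over $\cX$, at a point $z^*\notin\cT$.

The point $z^*$ also minimizes $G:=-e^{-g}$ over $\cX$. The Hessian $\nabla^2G=e^{-g}(\nabla^2g-\nabla g\nabla g^\top)$ is negative definite, because the quadratic form of $\nabla^2g$ is $(v,s)\mapsto-\theta\kappa\norm v^2$ and $\partial g/\partial t>0$. Let $z_n$ minimize
\[
G_n(z):=G(z)+\norm{z-z^*}^4+n\Phi(z)
\]
over the closed unit ball centered at $z^*$. Since $G_n(z_n)\leq G(z^*)$, every cluster point $\bar z$ of $(z_n)$ lies in $\cX$ and satisfies $G(\bar z)+\norm{\bar z-z^*}^4\leq G(z^*)$. Therefore $z_n\to z^*$.

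Fix $n$ so large that $z_n$ is interior to the ball, lies in the neighborhood from (iii), and the Hessian $H$ of $G+\norm{\cdot-z^*}^4$ at $z_n$ is negative definite. With $w$ given by (iii) at $z_n$,
\[
G_n(z_n+\epsilon w)+G_n(z_n-\epsilon w)-2G_n(z_n)\leq\epsilon^2w^\top Hw+o(\epsilon^2).
\]
This is negative for small $\epsilon>0$, contradicting the choice of $z_n$.
\end{proof}

\section{Approximate symmetries in QCQPs}\label{sec:symmetry}

We replace the integer $k$ by two real parameters. Both depend only on $P$ and the matrices $A_i$.

\begin{definition}
Let $P$ be closed and convex with $0\in P\subseteq M$. The \emph{spectral defect} and the \emph{$j$th spectral width} are
\begin{align*}
\delta(P)&:=\sup\big(\{0\}\cup\set{\lambda_m(A[\mu]):\ \mu\in P,\ A[\mu]\not\succeq0}\big),\\
\omega_j(P)&:=\sup_{\mu\in P}\big(\lambda_j(A[\mu])-\lambda_1(A[\mu])\big).
\end{align*}
\end{definition}

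Clearly $\delta(P)\leq\omega_m(P)$. If $A_i=I_k\otimes\bA_i$ for all $i$, then $\omega_j(P)=0$ for $j\leq k$. The next two examples show that the width can also be small without any repeated blocks.

\begin{example}[Banded Toeplitz forms]\label{ex:toeplitz}
Let $m\leq N$ and $d<N$. Suppose each $A_i$ is a symmetric Toeplitz matrix whose symbol is a trigonometric polynomial of degree at most $d$, bounded by $1$ in absolute value. Then
\[
\omega_m(P_1)\leq\frac{\pi^2d^2(m+d)^2}{2N^2}.
\]
Indeed, for $\mu\in P_1$ the symbol $\varphi$ of $A[\mu]$ satisfies $|\varphi|\leq1$, so $|\varphi''|\leq d^2$ by Bernstein's inequality. The matrix $A[\mu]$ is a principal submatrix of the circulant of order $N+d$ with eigenvalues $\varphi(2\pi l/(N+d))$. By interlacing, $\lambda_1(A[\mu])\geq\min\varphi$, and $\lambda_m(A[\mu])$ is at most the $(m+d)$th smallest of these eigenvalues. At least $m+d$ of the grid points lie within $\pi(m+d)/(N+d)$ of a minimizer of $\varphi$ on the circle. Taylor's theorem gives the bound.
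\end{example}

\begin{example}[Random forms]\label{ex:goe}
Let $A_1=I$, and draw the other $m$ matrices independently from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/N$. If $m=o(N)$, then $\omega_m(P_2)\to0$ in probability.

To see this, note that $\lambda_m-\lambda_1$ is positively homogeneous, is $2$-Lipschitz in the spectral norm, and is unchanged by adding multiples of $I$. So it suffices to consider unit vectors $\mu$ with $\mu_1=0$. For each of them $A[\mu]$ is a GOE matrix. Fix $\epsilon\in(0,\frac12)$. By the semicircle law and the convergence $\lambda_1\to-2$, the median of $\lambda_m-\lambda_1$ tends to $0$. By Gaussian concentration, for large $N$ we have $(\lambda_m-\lambda_1)(A[\mu])\leq2\epsilon$ and $\norm{A[\mu]}\leq3$ except with probability $2e^{-c\epsilon^2N}$, where $c>0$ is absolute. Take a union bound over an $\epsilon$-net of size at most $(3/\epsilon)^m=e^{o(N)}$. With probability tending to $1$, we get $\norm{A[\mu]}\leq6$ for all such $\mu$, and then $\omega_m(P_2)\leq14\epsilon$.
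\end{example}

\section{Convex hull results}\label{sec:hull}

We use the following assumption on a test set $P$ and a real number $\delta\geq0$.

\begin{assumption}\label{as:def}
There exists $\mu^*\in P$ with $A[\mu^*]\succ\delta I$.
\end{assumption}

By continuity we may take $\mu^*\in\inter(P)$, and then $\mu_0^*>0$. For $\delta=0$ this is the definiteness assumption of \cite{WK1}. It holds for every $\delta$ if one constraint defines a ball and $P$ contains the corresponding ray. We do not assume that \eqref{eq:qcqp} is feasible.

\begin{theorem}\label{thm:main}
Let $P$ be a test set, let $\delta\geq\delta(P)$, and suppose Assumption~\ref{as:def} holds. Then every $\hat z\in\DS$ satisfies
\[
\hat z\in\conv\set{z:\ \viol_P(z)\leq\delta\norm{x-\hat x}^2}.
\]
\end{theorem}

By \eqref{eq:weak}, Theorem~\ref{thm:main} is a special case of the following lemma, which does not mention the relaxation.

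\begin{lemma}\label{lem:core}
Let $P$ be closed and convex with $0\in P\subseteq M$, let $\delta\geq0$, and let $\mu^*\in P$ satisfy $\mu_0^*>0$ and $A[\mu^*]\succ\delta I$. Suppose $\hat z\in\R^{N+1}$ is such that
\[
\lambda_m(A[\mu])\leq\delta\qquad\text{for every }\mu\in P\text{ with }\ip{\mu,f(\hat z)}>0 .
\]
Then $\hat z$ lies in the convex hull of $\cT:=\set{z:\viol_P(z)\leq\delta\norm{x-\hat x}^2}$.
\end{lemma}

The proof treats $\norm{x-\hat x}^2$ as one more quadratic function, so that $\cT$ becomes the preimage of a cone in $\R^{m+2}$. We enlarge this cone by the ray through the image of $\hat z$. The enlarged cone is flat in two directions, and this is what allows us to use the $m$th eigenvalue.

\begin{proof}
We may assume that $\ip{\mu^+,f(\hat z)}>0$ for some $\mu^+\in P$, since otherwise $\hat z\in\cT$. In particular $m\leq N$. Define
\[
F(z):=\big(f(z),\norm{x-\hat x}^2\big)\in\R^{m+2},\qquad\hat y:=F(\hat z)=(f(\hat z),0)\neq0 .
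\]
Let $Q$ be the closure of the convex cone $\set{r(\mu,-\delta):r\geq0,\ \mu\in P}$ and let $T:=Q^\circ$. Then $\cT=F^{-1}(T)$. We claim that
\begin{equation}\label{eq:claim}
\nu=(\mu,-h)\in Q,\quad\ip{\nu,\hat y}\geq0\qquad\Longrightarrow\qquad\lambda_m(A[\mu])\leq h .
\end{equation}
If $\ip{\nu,\hat y}>0$, this follows from the hypothesis by homogeneity and continuity. If $\ip{\nu,\hat y}=0$, apply the first case to $\nu+\epsilon(\mu^+,-\delta)$ and let $\epsilon\downarrow0$.

By \eqref{eq:claim}, the vector $\nu^*:=(\mu^*,-\delta)$ satisfies $\ip{\nu^*,\hat y}<0$. Hence $-\hat y\notin T$, and the convex cone
\[
C:=T+\R_+\hat y
\]
is closed. Indeed, if $\tau_n+r_n\hat y$ converged with $\tau_n\in T$ and $r_n\to\infty$, then $\tau_n/r_n\to-\hat y$.

We apply Lemma~\ref{lem:framework} with $\Phi(z):=\dist(F(z),C)^2$, so that $\cX=F^{-1}(C)$ contains $\hat z$ and $\cT$. On $\cX$ we have $\ip{\nu^*,F(z)}\leq0$. This says that $2\mu_0^*t$ is at least $x^\top(A[\mu^*]-\delta I)x$ plus an affine function of $x$, which gives (i). Condition (ii) holds because $\mu_0\geq0$ on $P$.

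It remains to verify (iii). Let $z^*\in\cX\setminus\cT$. Since $F(z^*)\in C\setminus T$ and $T$ is closed, the projection $p$ of $F(z)$ onto $C$ lies outside $T$ for all $z$ near $z^*$. Fix such a $z$ and write $p=\tau+r\hat y$ with $\tau\in T$. Necessarily $r>0$. Let $\cL:=\spann\{\tau,\hat y\}$. For $y=\alpha_1\tau+\alpha_2\hat y\in\cL$ and all small $\epsilon$,
\begin{equation}\label{eq:flat}
p\pm\epsilon y=(1\pm\epsilon\alpha_1)\tau+(r\pm\epsilon\alpha_2)\hat y\in C .
\end{equation}
The residual $\nu:=F(z)-p$ lies in $C^\circ\subseteq T^\circ=Q$ and is orthogonal to $p$. By \eqref{eq:flat} it is also orthogonal to $\hat y$. Write $\nu=(\mu,-h)$, where $h\geq0$. By \eqref{eq:claim} there is an $m$-dimensional subspace $V\subseteq\R^N$ with
\begin{equation}\label{eq:V}
v^\top A[\mu]v\leq h\norm v^2\qquad\text{for all }v\in V .
\end{equation}

Let $J$ be the Jacobian of $F$ at $z$. We claim that the condition $Jw\in\cL$ imposes at most $m$ linear equations on $w$. This is clear if $\dim\cL=2$. If $\dim\cL=1$, then $p$ is a multiple of $\hat y$, and the last coordinate of $F(z)=p+\nu$ reads $\norm{x-\hat x}^2=-h\leq0$. Thus $x=\hat x$ and $J$ maps into $\R^{m+1}\times\{0\}$, in which $\cL$ has codimension $m$. This proves the claim.

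As $\dim(V\times\R)=m+1$, there is a nonzero $w=(v,s)\in V\times\R$ with $Jw\in\cL$. Put $y_2:=(\cA(vv^\top),\norm v^2)$. Then $\ip{\nu,y_2}\leq0$ by \eqref{eq:V}, and
\[
F(z\pm\epsilon w)=(p\pm\epsilon Jw)+\nu+\epsilon^2y_2 .
\]
By \eqref{eq:flat}, for small $\epsilon$ we conclude that
\[
\Phi(z\pm\epsilon w)\leq\norm{\nu+\epsilon^2y_2}^2\leq\Phi(z)+\epsilon^4\norm{y_2}^2 .
\]
So (iii) holds, and $\hat z\in\cX\subseteq\conv(\cT)$.
\end{proof}

\subsection{Applications of Theorem~\ref{thm:main}}

The case $P=M$, $\delta=0$ of Lemma~\ref{lem:core} is an exact statement about general QCQPs.

\begin{corollary}\label{cor:agg}
Suppose $A[\mu^*]\succ0$ for some $\mu^*\in M$. Then
\[
\cD\ \subseteq\ \set{z:\ \ip{\mu,f(z)}\leq0\text{ for all }\mu\in M\text{ with }\lambda_m(A[\mu])>0}\ \subseteq\ \conv(\cD).
\]
\end{corollary}

In words, the aggregations with fewer than $m$ nonpositive eigenvalues always determine the convex hull. If $k\geq m$, all of them are convex, so the middle set contains $\DS$. This recovers the threshold of \cite{WK2,WK3}.

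We next consider problems with a ball constraint. The linear and constant terms of the other functions are unrestricted.

\begin{corollary}\label{cor:ball}
Suppose $q_1(x)=\norm x^2-1$ and $m\leq N$.
\begin{enumerate}[(a)]
\item If $P$ is a compact test set, then $\DS\subseteq\conv\set{z:\norm x\leq1,\ \viol_P(z)\leq4\omega_m(P)}$.
\item If $\delta:=\delta(P_0)$ is finite, then $\DS+(0,\delta/2)\subseteq\conv(\cD)$. In particular, $\Opt\leq\Opt_{\mathrm{SDP}}+\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} to $P':=P+\R_+e_1$ with $\delta=\omega_m(P)=\omega_m(P')$. A large multiple of $e_1$ satisfies Assumption~\ref{as:def}. Finiteness of $\viol_{P'}(z)$ forces $\norm x\leq1$. Also $\norm{\hat x}\leq1$, so $\norm{x-\hat x}^2\leq4$.

For (b), Assumption~\ref{as:def} holds for the same reason. Theorem~\ref{thm:main} gives a convex combination $\hat z=\sum_j\theta_jz_j$ with $(x_j,t_j+\frac\delta2\norm{x_j-\hat x}^2)\in\cD$. It remains to note that $\sum_j\theta_j\norm{x_j-\hat x}^2=\sum_j\theta_j\norm{x_j}^2-\norm{\hat x}^2\leq1$.
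\end{proof}

For Toeplitz forms of fixed bandwidth, part (a) and Example~\ref{ex:toeplitz} give an error of $O(m^2/N^2)$. This is a finite-horizon counterpart of the lossless S-procedure for time-invariant forms of Megretski and Treil \cite{MT}. For the random forms of Example~\ref{ex:goe}, the error tends to $0$ whenever $m=o(N)$, simultaneously for all linear and constant terms.

\subsection{Comparison with the polyhedral condition}

Condition \eqref{eq:WK} can hold when $k<m$, because it takes the vectors $b_i$ into account. The same information can be added to Theorem~\ref{thm:main}.

\begin{definition}
A vector $v\neq0$ is \emph{free} if for every $x\in\R^N$ the vector $(\ip{A_ix+b_i,v})_{i=0}^m$ lies in $\spann\{\cA(vv^\top),e_0\}$. For a finite set $W$ of free vectors, let
\[
P_W:=\set{\mu\in P:\ v^\top A[\mu]v\geq0\text{ for all }v\in W}.
\]
\end{definition}

\begin{theorem}\label{thm:free}
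Let $P$ be a test set, let $W$ be a finite set of free vectors, let $\delta\geq\delta(P_W)$, and suppose Assumption~\ref{as:def} holds. Then every $\hat z\in\DS$ is a convex combination $\sum_j\theta_jz_j$ with
\[
\sum_j\theta_j\viol_P(z_j)\leq\delta\sum_j\theta_j\norm{x_j-\hat x}^2 .
\]
\end{theorem}

\begin{proof}
Take $\mu^*\in\inter(P)$. It satisfies the inequalities defining $P_W$ strictly. By \eqref{eq:weak} and Lemma~\ref{lem:core}, $\hat z$ is a convex combination of points $z'$ with $\viol_{P_W}(z')\leq\delta\norm{x'-\hat x}^2$. Fix one of them. Lagrangian duality with the Slater point $\mu^*$ gives numbers $\sigma_v\geq0$ such that
\[
\sup_{\mu\in P}\ip{\mu,y'}=\viol_{P_W}(z'),\qquad\text{where }y':=f(z')+\sum_{v\in W}\sigma_v\cA(vv^\top).
\]
If $v$ is free, then for every $z$ there are $r,s\in\R$ with
\[
f(z+\alpha(v,s))=f(z)+(r\alpha+\alpha^2)\cA(vv^\top)\qquad\text{for all }\alpha\in\R .
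\]
For $\sigma_v>0$, the equation $r\alpha+\alpha^2=\sigma_v$ has a root of each sign. So any $z$ is a convex combination of two points at which $f$ equals $f(z)+\sigma_v\cA(vv^\top)$. Treating the elements of $W$ in turn, we write $z'$ as a convex combination of points with $f=y'$. Each of them has $\viol_P\leq\delta\norm{x'-\hat x}^2$. By convexity, $\norm{x'-\hat x}^2$ is at most the corresponding average of $\norm{x-\hat x}^2$. Averaging over the points $z'$ completes the proof.
\end{proof}

The next proposition shows that \cite[Theorem 1]{WK1} is contained in the case $P=M$, $\delta=0$ of Theorem~\ref{thm:free}.

\begin{proposition}
Suppose $\Gamma$ is polyhedral, $A(\gamma^*)\succ0$ for some $\gamma^*\in\Gamma$, and \eqref{eq:WK} holds for every semidefinite facet of $\Gamma$. Then $\delta(M_W)=0$ for some finite set $W$ of free vectors.
\end{proposition}

\begin{proof}
The polyhedron $\Gamma$ is full-dimensional. Let $\cF$ be a semidefinite facet. By \eqref{eq:WK} there is a nonzero $v\in\cV(\cF)$ for which $\ip{b(\gamma),v}$ equals a constant $s$ on $\cF$. For every $x$, the vectors $\cA(vv^\top)$ and $(\ip{A_ix+b_i,v})_{i=0}^m-se_0$ are both orthogonal to $\{1\}\times\cF$, which spans a hyperplane of $\R^{m+1}$. The first is nonzero because $v^\top A(\gamma^*)v>0$. Hence $v$ is free, and $v^\top A(\gamma)v\geq0$ is the inequality defining $\cF$. Let $W$ contain one such $v$ for each semidefinite facet.

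Any other facet contains a point with $A(\gamma)\succ0$. Near that point $\Gamma$ is described by the sign constraints alone, so one of them defines the facet. Therefore $\Gamma=\set{\gamma:(1,\gamma)\in M_W}$. For $\mu\in M_W$ and $\epsilon>0$, it follows that $A[\mu+\epsilon(1,\gamma^*)]\succeq0$. Letting $\epsilon\downarrow0$ gives $A[\mu]\succeq0$.
\end{proof}

\subsection{On the sharpness of Theorem~\ref{thm:main}}

The spectral defect is the exact worst-case constant for each choice of the quadratic forms.

\begin{theorem}\label{thm:sharp}
Fix $A_0,\dots,A_m$ with $m\leq N$, and a test set $P$. Let $0\leq\delta<\delta(P)$ and suppose Assumption~\ref{as:def} holds. Then the $b_i$ and $c_i$ can be chosen so that \eqref{eq:qcqp} is feasible, $(0,0)\in\DS$, and
\[
\viol_P(x,t)>\delta\norm x^2\qquad\text{whenever }t\leq0 .
\]
Consequently, under Assumption~\ref{as:def}, the conclusion of Theorem~\ref{thm:main} holds for all linear and constant terms if and only if $\delta\geq\delta(P)$.
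\end{theorem}

\begin{proof}
There is $\mu\in P$ such that the eigenvalues $\lambda_j$ of $A[\mu]$ satisfy $\lambda_1<0$ and $\lambda_m>\delta$. Both conditions are open, so we may take $\mu\in\inter(P)$. Then $\mu_0>0$, and for some $\eta>0$,
\begin{equation}\label{eq:eta}
\viol_P(z)\geq\ip{\mu,f(z)}+\eta\norm{f(z)} .
\end{equation}
Let $u_1,\dots,u_N$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_N$. Choose orthonormal vectors $d_1,\dots,d_{m-1}\in\R^{m+1}$ orthogonal to both $\mu$ and $\mu^*$. Set
\[
\bar t:=\frac{\lambda_m-\lambda_1}{2\mu_0},\qquad d_m:=2\bar te_0+\cA(u_1u_1^\top)-\cA(u_mu_m^\top),
\]
so that $\ip{\mu,d_m}=0$. For a parameter $L>0$, choose the linear and constant terms so that
\[
f(x,t)=\cA(xx^\top)-\cA(u_1u_1^\top)+L\sum_{j<m}\ip{u_j,x}d_j+\ip{u_m,x}d_m-2te_0 .
\]
The problem is feasible because $f(u_m,\bar t)=0$. The matrix $Z=u_1u_1^\top$ shows that $(0,0)\in\DS$.

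Suppose that $t\leq0$ and $\viol_P(x,t)\leq\delta\norm x^2$. Testing with $\mu^*$ and with $\mu$ gives
\begin{align}
x^\top(A[\mu^*]-\delta I)x+\ip{u_m,x}\ip{\mu^*,d_m}&\leq u_1^\top A[\mu^*]u_1,\label{eq:t1}\\
x^\top(A[\mu]-\delta I)x+|\lambda_1|+2\mu_0|t|&\leq0 .\label{eq:t2}
\end{align}
Now \eqref{eq:t1} bounds $\norm x$, then \eqref{eq:t2} bounds $|t|$, and then \eqref{eq:eta} bounds $\norm{f(x,t)}$. None of these bounds depends on $L$. Let $\xi:=(\sum_{j<m}\ip{u_j,x}^2)^{1/2}$. The formula for $f$ gives $L\xi\leq K$ for a constant $K$ independent of $L$, $x$ and $t$.

On the other hand, $\lambda_m>\delta$ implies $x^\top(A[\mu]-\delta I)x\geq-(|\lambda_1|+\delta)\xi^2$. So \eqref{eq:t2} gives $\xi^2\geq|\lambda_1|/(|\lambda_1|+\delta)>0$. For large $L$ the two bounds are incompatible, and no such $(x,t)$ exists.

The last assertion follows because a convex combination equal to $(0,0)$ must use a point with $t\leq0$.
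\end{proof}

\section{Removing the requirement $k\geq m$}\label{sec:small}

The instances in Theorem~\ref{thm:sharp} have large linear terms. When the data are bounded, a cluster of far fewer than $m$ eigenvalues is enough.

\begin{assumption}\label{as:norm}
We have $q_1(x)=\norm x^2-1$, $\norm{A_i}\leq1$ for $i\geq0$, and $\norm{b_i}\leq1$ for $i\geq1$.
\end{assumption}

Recall that $\viol_{P_1}$ is the largest violation of a constraint of $\cD$.

\begin{theorem}\label{thm:small}
Suppose Assumption~\ref{as:norm} holds and $1\leq j\leq\min\{m,N\}$. Then every point of $\DS$ is the midpoint of two points $z_+,z_-$ with
\[
\viol_{P_1}(z_\pm)\leq\omega_j(P_1)+40\sqrt{\frac{\ln(10m/j)}{j}} .
\]
\end{theorem}

The proof rests on a balancing lemma for quadratic functions. It uses a barrier of the type in \cite{BLV,PV}, with an eigenvalue bound to absorb the curvature of the functions.

\begin{lemma}\label{lem:balance}
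Let $r,G>0$, $\omega\geq0$ and $1\leq j\leq N$. Let $h_1,\dots,h_n$ be quadratic functions on $\R^N$ with $h_l(0)=0$ and $\norm{\nabla h_l(v)}\leq G$ for $\norm v\leq r$. Suppose $\lambda_j(\sum_lp_l\nabla^2h_l)\leq2\omega$ for every probability vector $p$. Then for any $s\geq\max\{2,\ln(2n/j)\}$ there is $v$ with $\norm v=r$ and
\[
\max_lh_l(v)\leq\omega r^2+5Gr\sqrt{s/j}.
\]
\end{lemma}

\begin{proof}
For $\sigma>0$, put $E:=(s/\sigma)(2/j)^{1/s}G^2$ and $K:=\omega+E/j$. Consider
\[
\Psi(v,u):=u+\frac\sigma{s-1}\sum_{l=1}^n\left(\frac\sigma{u-h_l(v)}\right)^{s-1}-K\norm v^2
\]
on the set where $\norm v\leq r$ and $u>\max_lh_l(v)$. It tends to $+\infty$ when $u\to\infty$ or $u-\max_lh_l(v)\to0$, so it has a minimizer $(v,u)$. Stationarity in $u$ says that the numbers $p_l:=(\sigma/(u-h_l(v)))^s$ sum to $1$.

Suppose $\norm v<r$. Then the Hessian in $v$,
\[
\sum_lp_l\nabla^2h_l+\frac s\sigma\sum_lp_l^{1+1/s}\,\nabla h_l(v)\nabla h_l(v)^\top-2KI,
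\]
is positive semidefinite. Take a $j$-dimensional subspace on which the first term is at most $2\omega I$. Fewer than $j/2$ indices have $p_l>2/j$, so the vectors in this subspace that are orthogonal to the corresponding gradients form a subspace of dimension $d>j/2$. The trace of the Hessian restricted to it is at most
\[
2\omega d+E-2Kd=E(1-2d/j)<0,
\]
a contradiction. Hence $\norm v=r$.

Since $\Psi(v,u)\leq\Psi(0,\sigma n^{1/s})=\frac s{s-1}\sigma n^{1/s}\leq2\sigma n^{1/s}$, we get
\[
\max_lh_l(v)<u\leq\Psi(v,u)+Kr^2\leq\omega r^2+2\sigma n^{1/s}+\frac{s(2/j)^{1/s}G^2r^2}{\sigma j}.
\]
For the best $\sigma$, the last two terms sum to $2Gr\sqrt{2s(2n/j)^{1/s}/j}$. Finally, $(2n/j)^{1/s}\leq e$ and $2\sqrt{2e}<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $f(\hat z)+\cA(Z)\in M^\circ$ with $Z\succeq0$, and put $r:=\sqrt{\tr Z}$. The first constraint gives $\norm{\hat x}^2+r^2\leq1$. If $r=0$ then $\hat z\in\cD$, so assume $r>0$. Define
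\[
B_i:=A_i-r^{-2}\ip{A_i,Z}I,\qquad g_i:=A_i\hat x+b_i .
\]
Then $\norm{B_i}\leq2$ for all $i$, and $\norm{g_i}\leq2$ for $i\geq1$. For $\norm v=r$, let $z_\pm:=\hat z\pm(v,\ip{g_0,v})$. The coordinates of $f(z_\pm)-f(\hat z)-\cA(Z)$ are
\[
v^\top B_0v\qquad\text{and}\qquad v^\top B_iv\pm2\ip{g_i,v}\quad(1\leq i\leq m).
\]
Let $h_1,\dots,h_n$ list these functions of $v$, together with the negatives of those with $i>m_I$. Then $n\leq5m$ and $\viol_{P_1}(z_\pm)\leq\max\{0,\max_lh_l(v)\}$. The gradients have norm at most $8$ on the ball of radius $r$.

A convex combination of the Hessians has the form $2B$, where $B=\sum_i\mu_iB_i$ for some $\mu\in P_1$. Since $\ip{B,Z}=0$, we have $\lambda_1(B)\leq0$. Since $B-A[\mu]$ is a multiple of $I$, it follows that $\lambda_j(B)\leq\omega_j(P_1)$. Apply Lemma~\ref{lem:balance} with $G=8$ and $s=\ln(10m/j)$.
\end{proof}

We can now determine the worst-case error for every multiplicity. Let $\varepsilon(k,m)$ be the infimum of all $\varepsilon\geq0$ such that $\DS\subseteq\conv\set{z:\viol_{P_1}(z)\leq\varepsilon}$ for every QCQP that has $m$ constraints, satisfies Assumption~\ref{as:norm}, and has forms $A_i=I_k\otimes\bA_i$.

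\begin{theorem}\label{thm:rate}
If $k\geq m$, then $\varepsilon(k,m)=0$. If $k<m$, then
\[
\frac\rho6\leq\varepsilon(k,m)\leq40\rho,\qquad\text{where }\rho:=\min\set{1,\sqrt{\frac{\ln(10m/k)}k}}.
\]
\end{theorem}

\begin{proof}
The first statement is the known threshold, recovered after Corollary~\ref{cor:agg}. Let $k<m$. Every $\hat z\in\DS$ has $\viol_{P_1}(\hat z)\leq\max_i|\ip{A_i,Z}|\leq1$. Together with Theorem~\ref{thm:small} for $j=k$, this gives the upper bound.

For the lower bound, we combine the example in \cite[Section 4.3]{WK1} with a standard polyhedral approximation of the ball. Let
\[
y:=\frac{m-1}k\geq1,\qquad d':=\max\{1,\lfloor\log_5y\rfloor\},\qquad d:=\min\{k,d'\}.
\]
Split the coordinates of $\R^k$ into $\lceil k/d\rceil\leq2k/d$ blocks of size at most $d$. If $d=1$, take the $k$ coordinate vectors. Otherwise take, in each block, a $\frac12$-net of the unit sphere with at most $5^d\leq y$ points. In both cases we have at most $m-1$ unit vectors. Call them $b_2,\dots,b_m$, with repetitions if necessary. Considering the block on which $x$ has the largest norm gives
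\[
\max_{i\geq2}|2\ip{b_i,x}|\geq\sqrt{d/(2k)}\,\norm x\qquad\text{for all }x\in\R^k .
\]
Consider the problem
\[
\min_{x\in\R^k}\set{-\norm x^2:\ \norm x^2-1\leq0,\quad2\ip{b_i,x}=0\ \ (2\leq i\leq m)}.
\]
The matrix $Z=I/k$ shows that $(0,-\frac12)\in\DS$. Any convex decomposition of this point uses some $z$ with $t\leq-\frac12$. If $\norm x^2\leq\frac12$, then $q_0(x)-2t\geq\frac12$. Otherwise an equality constraint is violated by at least $\frac12\sqrt{d/k}$. In either case $\viol_{P_1}(z)\geq\frac12\sqrt{d/k}$. Finally,
\[
\ln(10m/k)\leq\ln(20y)\leq\ln20+(d'+1)\ln5\leq7d'.
\]
Hence $d/k\geq\rho^2/7$ and $\varepsilon(k,m)\geq\rho/(2\sqrt7)\geq\rho/6$.
\end{proof}

Thus exactness requires $k\geq m$ in the worst case, whereas accuracy $\varepsilon$ is guaranteed as soon as $k\geq1600\,\varepsilon^{-2}\ln(10m)$.

\end{document}
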